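\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathbf X}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sgn}{sgn}

\title{An Explicit Bose--Fermi Mapping for Electrons in Three Dimensions\\ with Polynomial Circuit Size and Energy Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electronic wave functions are anti-symmetric (AS), whereas neural networks on sets naturally produce symmetric functions. In one and two dimensions a fixed phase converts one kind into the other. In three dimensions no continuous phase can. This paper shows that electron spin removes the obstruction at polynomial cost. For $N$ spin-$\frac12$ particles in $\R^3$, we construct a unitary matrix $U(\X)$ on the spins, locally Lipschitz away from collisions, such that every AS wave function is $UG$ for a unique symmetric spin-valued function $G$. The matrix is a product of diagonal pair phases and at most $N-1$ two-spin gates, and these factors are computed in polynomial time. The correspondence preserves the position density and changes the kinetic energy by a factor at most polynomial in $N$, in both directions. Some polynomial loss is unavoidable, and no continuous mapping of this kind exists for integer spin. The main tool is a well-conditioned deformation of the Vandermonde factors in which the pairs that nearly vanish always form a forest.
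\end{abstract}

\section{Introduction}

Neural networks now give some of the most accurate variational solutions of the many-electron Schr\"odinger equation \citep{pfau,hermann}. They must respect the Pauli principle, which makes the wave function change sign when two electrons are exchanged. Permutation symmetry is easy to build into a network. The sign is harder, and it is usually supplied by determinants. One would like to handle the sign once and for all with a fixed factor, and leave a single symmetric function to be learned.

In low dimensions this is classical. On the line, the factor $\prod_{i<j}\sgn(x_i-x_j)$ gives the Bose--Fermi mapping of \citet{girardeau}. In the plane, the phase of $\prod_{i<j}(z_i-z_j)$ gives flux attachment \citep{wilczek}, which was recently turned into a neural architecture \citep{badalyan}. Both factors are explicit, invertible, and continuous away from collisions. In three dimensions, the Borsuk--Ulam theorem forbids a scalar factor with these properties.

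Existing three-dimensional results therefore give up either uniqueness or exactness. Answering a question of \citet{hutter}, \citet{ye} write every continuous AS function as a sum of $3N+1$ fixed AS functions times symmetric ones; see also \citet{chenlu} and \citet{fu}. \citet{carleo} show that one complex Vandermonde determinant times a symmetric function approximates every state of finite energy. They leave open how hard this symmetric function becomes as the accuracy and $N$ grow. In these works spin is either omitted or kept fixed.

In this work, we let the fixed factor \emph{act on the spins}. For complex wave functions of spin-$\frac12$ particles in $\R^3$, we obtain an exact and unique representation $\Psi=UG$, with $G$ symmetric and $U$ unitary. Although $U$ is a $2^N\times2^N$ matrix, it consists of diagonal pair phases and at most $N-1$ two-spin gates, all computable in polynomial time. Its derivative is at most a polynomial in $N$ divided by the smallest interparticle distance (Theorem~\ref{thm:main}). Consequently, approximating $\Psi$ and approximating $G$ in the energy norm are equivalent up to a polynomial factor (Theorem~\ref{thm:energy}). The construction extends to every half-integer spin and is impossible for integer spin (Theorem~\ref{thm:sharp}).

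The polynomial cost refers to the fixed factor. One spin amplitude of $UG$ can involve exponentially many spin amplitudes of $G$. However, for any configuration and randomly oriented axes, it involves exactly one with probability at least $1-1/N$.

\section{Preliminary}

Let $N\ge2$. Write $X_i=(x_i,y_i,h_i)\in\R^3$ for the position of particle $i$, and call $h_i$ its height. Let $\X=(X_1,\dots,X_N)$, and set
\[
\delta(\X)=\min_{i\ne j}|X_i-X_j|,\qquad \Omega=\{\X:\delta(\X)=0\},\qquad \cX=\R^{N\times3}\setminus\Omega .
\]
A wave function takes values in the spin space $\cS=(\CC^2)^{\otimes N}$. The Pauli matrices on spin $i$ are $\sigma_i^x$ and $\sigma_i^z$, and ``diagonal'' refers to the joint eigenbasis of the $\sigma^z_i$. We write $[t]_a^b=\min(\max(t,a),b)$. The letters $C,c$ denote positive absolute constants.

\paragraph{Anti-symmetry.}
For a permutation $\pi$, let $(\pi\X)_{\pi(i)}=X_i$, and let $P_\pi$ move the $i$-th tensor factor of $\cS$ to position $\pi(i)$. A function $\Psi$ is AS, and a function $G$ is symmetric, if for all $\pi$
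\[
\Psi(\pi\X)=\sgn(\pi)P_\pi\Psi(\X),\qquad G(\pi\X)=P_\pi G(\X).
\]
A scalar AS function is the special case in which all spins point up. If it is continuous, it vanishes on $\Omega$. A general $\Psi$ need not, because opposite spins may meet.

\paragraph{Pointwise Lipschitz constants.}
We use the norm $\|\X\|=\max_i|X_i|$ on configurations and the operator norm on matrices. Define
\[
\lip f(\X)=\limsup_{\X'\to\X}\frac{\|f(\X')-f(\X)\|}{\|\X'-\X\|}.
\]
If $\lip f\le L$ throughout a convex set, then $f$ is $L$-Lipschitz there. We will often use the following \emph{gluing rule}. Suppose the domain is covered by finitely many relatively closed sets, and $f=f_k$ on the $k$-th set. Then $\lip f(\X)\le\max_k\lip f_k(\X)$. Indeed, a small neighborhood of $\X$ meets only the sets that contain $\X$.

\paragraph{Representing AS functions by symmetric ones.}
We call a continuous unitary-valued function $U$ on $\cX$ a \emph{Bose--Fermi mapping} if
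\begin{equation}\label{eq:as}
U(\pi\X)=\sgn(\pi)\,P_\pi U(\X)P_\pi^{-1}\qquad\text{for all }\pi .
\end{equation}
In that case $UG$ is AS exactly when $G$ is symmetric.

In geometric language, $U$ is an isomorphism between the bosonic and fermionic vector bundles over the space of unordered configurations. See \citet{maciazek} for this viewpoint, and \citet{papadopoulos} for two particles, where the question reduces to bundles over the projective plane. A related but different construction, due to \citet{berry} and \citet{atiyah}, produces the exchange sign by moving the spin space inside a larger space. An abstract isomorphism would not serve our purpose, since it might take exponential time to describe and vary exponentially fast. The question we answer is quantitative:

\smallskip\noindent\textit{Is there a Bose--Fermi mapping in three dimensions whose circuit size and derivative are both polynomial in $N$?}

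\section{Polynomial-Size Bose--Fermi Mapping}

\paragraph{Pair basis.}
\citet{ye} work with the products $\prod_{i<j}v^\top(X_i-X_j)$. They take enough generic directions $v$ that the products never vanish together on $\cX$. We keep a single product, and control instead \emph{which of its factors} can vanish together. Put
\[
\eps=\frac{\delta}{4N^2}.
\]
Call a pair $\{i,j\}$ \emph{aligned} if $|x_i-x_j|\le2N\eps$ and $|y_i-y_j|\le2\eps$. Since $2N\eps\le\delta/4$, the particles of an aligned pair have different heights.

\begin{lemma}[Forest]\label{lem:forest}
There are functions $\zeta_{ij}:\cX\to\CC$, for $i\neq j$, with the following properties.
\begin{enumerate}
\item[(i)] $\zeta_{ji}=-\zeta_{ij}$ and $\zeta_{\pi(i)\pi(j)}(\pi\X)=\zeta_{ij}(\X)$.
\item[(ii)] At every $\X\in\cX$, the pairs with $|\zeta_{ij}|<1$ are aligned and form a forest.
\item[(iii)] $\lip\zeta_{ij}\le CN^4/\delta$.
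\item[(iv)] All the $\zeta_{ij}(\X)$ can be computed in $\cO(N^5)$ operations, and in $\cO(N^2)$ if no pair is aligned.
\end{enumerate}
\end{lemma}

Operations are real arithmetic, comparisons, square roots, sines and cosines. The proof is given in Appendix~\ref{app:forest}. To see the difficulty, start from the planar differences $(x_i-x_j)+\ii(y_i-y_j)$. All of them vanish when the particles lie on a vertical line. Generic shifts can remove the cycles from the zero set, but there are exponentially many cycles, and the margin left is very small. We obtain a polynomial margin by replacing $x_i-x_j$ with an extreme point of a network flow problem.

The forest is useful because it has enough vertices to give each edge its own spin. That spin will be used to repair the zero of $\zeta_{ij}$.

\paragraph{Assigning spins to pairs.}
Call a pair \emph{active} if $|\zeta_{ij}|\le\frac12$. For $r\in(\frac12,1)$, form the graph of all pairs other than $\{i,j\}$ with $|\zeta|<r$, and let $\Gamma_{ij}(r)$ be the component of $i$. Define
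\[
m_{ij}=2\int_{1/2}^1|\Gamma_{ij}(r)|\,dr,\qquad \mu_{\{i,j\}}=\min(m_{ij},m_{ji}).
\]
So $m_{ij}$ is a continuous count of the particles on $i$'s side of the edge. Particle $i$ contributes $1$. A particle $k\ne i$ contributes $[2-2\min_\gamma\max_{f\in\gamma}|\zeta_f|]_0^1$, where $\gamma$ runs over the simple paths from $i$ to $k$ in the complete graph without the edge $\{i,j\}$. The contribution is $0$ if there is no such path. Lemma~\ref{lem:forest}(iii) therefore gives
\begin{equation}\label{eq:lipm}
\lip m_{ij}\le CN^5/\delta .
\end{equation}
We say that the pair $\{i,j\}$ \emph{spares} $j$ if $m_{ij}\le m_{ji}-1$. This is a continuous version of rooting each tree at its centroid, with $j$ the parent of $i$.

\begin{lemma}[Ordering]\label{lem:order}
Let $e=\{i,j\}$ and $f=\{j,k\}$ be distinct active pairs. If $\mu_f\le\mu_e$, then $f$ spares $j$.
\end{lemma}

\begin{proof}
Fix $r\in(\frac12,1)$. The pairs with $|\zeta|<r$ form a forest containing $e$ and $f$. Hence $j\notin\Gamma_{ij}(r)$, and $\Gamma_{jk}(r)\supseteq\Gamma_{ij}(r)\cup\{j\}$. Integration gives $m_{jk}\ge m_{ij}+1$. If $f$ did not spare $j$, we would also have $m_{kj}>m_{jk}-1\ge m_{ij}$. Then $\mu_f>m_{ij}\ge\mu_e$, a contradiction.
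\end{proof}

\paragraph{Pair gates.}
Let $Z_{ij}=\sigma_i^z\sigma_j^z$, and let $T_{ij}$ swap spins $i$ and $j$. Where $\zeta_{ij}\ne0$, define the diagonal unitary
\[
D_{ij}=\frac{\operatorname{Re}\zeta_{ij}+\ii\,(\operatorname{Im}\zeta_{ij})Z_{ij}}{|\zeta_{ij}|}.
\]
This is a flux attachment phase that winds in opposite directions for parallel and antiparallel spins. Where $|\zeta_{ij}|<1$, the two heights differ. For $h_i>h_j$ we then set
\[
\tau=\Big[\frac{1+m_{ij}-m_{ji}}2\Big]_0^1,\qquad
Y_{ij}=\ii\,e^{\ii\pi\tau T_{ij}/2}\,\sigma_i^x\,e^{-\ii\pi\tau T_{ij}/2},\qquad Y_{ji}=-Y_{ij}.
\]
The matrix $Y_{ij}$ is unitary and skew-Hermitian. It anticommutes with $Z_{ij}$, because $T_{ij}$ commutes with $Z_{ij}$. It equals $\ii\sigma_i^x$ at $\tau=0$ and $\ii\sigma_j^x$ at $\tau=1$. Finally, let
\begin{equation}\label{eq:gate}
B_{ij}=\cos\alpha_{ij}\;D_{ij}+\sin\alpha_{ij}\;Y_{ij},\qquad \alpha_{ij}=\frac\pi2\,\big[2-4|\zeta_{ij}|\big]_0^1 .
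\end{equation}
The first term is zero for $|\zeta_{ij}|\le\frac14$, and the second is zero for $|\zeta_{ij}|\ge\frac12$. So $B_{ij}$ is defined on all of $\cX$. It is unitary, since $Y_{ij}D_{ij}=D_{ij}^*Y_{ij}$ cancels the cross terms in $B_{ij}^*B_{ij}$. By construction,
\begin{equation}\label{eq:equiv}
B_{ji}=-B_{ij},\qquad B_{\pi(i)\pi(j)}(\pi\X)=P_\pi B_{ij}(\X)P_\pi^{-1}.
\end{equation}
Whichever of the two particles is higher, we also have:
\begin{equation}\label{eq:spare}
\text{if an active pair $\{i,j\}$ spares $j$, then $B_{ij}$ is a linear combination of $1$, $Z_{ij}$ and $\sigma_i^x$.}
\end{equation}

\paragraph{One-term ansatz.}
List all pairs, each once. Call the list \emph{admissible at $\X$} if it consists of a head of pairs with $|\zeta|\ge\frac12$, followed by a tail of active pairs in order of nondecreasing $\mu$. Either part may be empty. Such a list always exists. Our ansatz is
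\begin{equation}\label{eq:ansatz}
\Psi(\X)=U(\X)G(\X),\qquad U(\X)=\prod_{i<j}B_{ij}(\X),
\end{equation}
where the factors are multiplied from left to right along an admissible list. Only the symmetric function $G$ is to be learned.

\begin{theorem}[Explicit Mapping]\label{thm:main}
For $N\ge2$ spin-$\frac12$ particles in $\R^3$, the matrix $U$ in \eqref{eq:ansatz} does not depend on the admissible list, and it is a Bose--Fermi mapping. Moreover:
\begin{enumerate}
\item[(a)] $\lip U\le CN^6/\delta$ everywhere on $\cX$.
\item[(b)] $U(\X)$ is a product of diagonal pair phases and at most $N-1$ two-spin unitaries. Each of its rows is a tensor product of one-spin and two-spin vectors.
\item[(c)] The factors of $U(\X)$, and the factored form of any given row, can be computed in $\cO(N^5)$ operations. For every $\X\in\cX$, with probability at least $1-1/N$ over a uniformly random rotation of the coordinate axes, $U(\X)$ is diagonal and $\cO(N^2)$ operations suffice.
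\end{enumerate}
\end{theorem}

\begin{proof}
Write $B_e=B_{ij}$ for $e=\{i,j\}$ with $i<j$. Lemma~\ref{lem:order} and \eqref{eq:spare} give two commutation rules for distinct active pairs $e,f$:
\begin{enumerate}
\item[(R1)] If $\mu_f\le\mu_e$, then $B_f$ commutes with $\sigma^z_j$ for both $j\in e$.
\item[(R2)] If $\mu_f=\mu_e$, then $B_f$ commutes with $B_e$.
\end{enumerate}
Both are clear for disjoint pairs. In (R2), a shared spin $j$ is spared by both pairs, so both gates act on it only through $\sigma_j^z$.

\emph{Independence of the list.} Suppose a pair $e$ in the tail has $|\zeta_e|=\frac12$. Then $B_e=D_e$. By (R1) it commutes with every factor to its left, so it can be moved to the head. After these moves, the head consists of all pairs with $|\zeta|\ge\frac12$. Their gates are diagonal, so their order is irrelevant. The order of the tail is fixed up to ties in $\mu$, which are irrelevant by (R2).

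\emph{Anti-symmetry.} A permutation $\pi$ sends a list admissible at $\X$ to a list admissible at $\pi\X$. By \eqref{eq:equiv},
\[
P_\pi U(\X)P_\pi^{-1}=\prod_{i<j}B_{\pi(i)\pi(j)}(\pi\X)=\sgn(\pi)\,U(\pi\X),
\]
since each inversion of $\pi$ contributes one minus sign. This is \eqref{eq:as}.

\emph{Part (a).} In \eqref{eq:gate}, both $\cos\alpha_{ij}\,D_{ij}$ and $\sin\alpha_{ij}$ are Lipschitz functions of $\zeta_{ij}$ with absolute constants. On the open set $|\zeta_{ij}|<1$, the sign of $h_i-h_j$ is locally constant, so \eqref{eq:lipm} gives $\lip Y_{ij}\le CN^5/\delta$. Hence $\lip B_e\le CN^4/\delta$ for inactive pairs, and $\lip B_e\le CN^5/\delta$ for the at most $N-1$ active pairs. The gates are unitary, so their product along any fixed list satisfies $\lip\le\sum_e\lip B_e\le CN^6/\delta$.

For a fixed list and a fixed division into head and tail, admissibility is a closed condition on $\X$. The gluing rule now proves (a). In particular, $U$ is continuous.

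\emph{Part (b).} The head is diagonal and the tail is a forest, which proves the first claim. For the second, multiply a basis row vector by the factors from left to right. The head contributes a phase. By (R1), each gate of the tail leaves in its basis state any spin that belongs to a later pair. So each gate meets two spins that are still in basis states. It either changes one of them, or replaces both by a two-spin vector that no later gate touches.

Part (c) is proved in the next paragraph.
\end{proof}

\paragraph{Computation of the construction.}
Given the $\zeta_{ij}$, one traversal of the forest computes $m_{ij}$ for an active pair. The gates, their order and the factored form of a row therefore take $\cO(N^2)$ further operations. With Lemma~\ref{lem:forest}(iv), the total is $\cO(N^5)$. If no pair is aligned, then no pair is active, so $U$ is diagonal, and the total is $\cO(N^2)$.

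Under a random rotation, $X_i-X_j$ is uniform on a sphere of radius $r\ge\delta$. The pair is aligned when the horizontal projection of this vector lies in a rectangle of area $16N\eps^2$. The rectangle is inside the disc of radius $r/2$, so its preimage on the sphere has area at most $2\cdot\frac2{\sqrt3}\cdot16N\eps^2$. The pair is thus aligned with probability at most $3N\eps^2/\delta^2=3/(16N^3)$. A union bound over the pairs completes the proof of (c).

The cost of contracting a row of $U$ with $G$ depends on how $G$ is given. When $U$ is diagonal, one amplitude of $G$ is enough. If $G(\X)$ is a sum of $M$ product states, (b) gives a cost of $\cO(MN)$ at every configuration. If $G$ is available only amplitude by amplitude, the number of calls can be exponential in the number of active pairs.

\paragraph{Representation in the energy space.}
Variational calculations take place in the Sobolev space $H^1=H^1(\R^{3N};\cS)$, with kinetic energy proportional to $\|\nabla\Psi\|_2^2$. The derivative bound makes the representation stable there.

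\begin{theorem}[Stable Universality]\label{thm:energy}
Let $U$ be as in Theorem~\ref{thm:main}. Every AS function $\Psi:\cX\to\cS$ equals $UG$ for a unique symmetric $G$, and $|G(\X)|=|\Psi(\X)|$. The following statements hold, and they remain true with $\Psi$ and $G$ exchanged.
\begin{enumerate}
\item[(a)] If $\Psi$ is continuous on $\cX$, then so is $G$. If $\Psi$ extends continuously by zero to $\Omega$, then so does $G$. If this extension of $\Psi$ is $L$-Lipschitz, then that of $G$ is $CN^6L$-Lipschitz.
\item[(b)] If $\Psi\in H^1$, then $G\in H^1$ and $\|\nabla G\|_2\le CN^7\|\nabla\Psi\|_2$. No vanishing at collisions is assumed.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:energy}. The idea is that $\nabla U$ is singular only like the inverse distance between two particles, which Hardy's inequality controls in three dimensions.

Since the mapping is linear, every symmetric trial function $G_\theta\in H^1$ satisfies
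\[
(CN^7)^{-1}\|G-G_\theta\|_{H^1}\le\|\Psi-UG_\theta\|_{H^1}\le CN^7\|G-G_\theta\|_{H^1}.
\]
Also, for the Coulomb potential $V$ of any molecule,
\[
\int\tfrac12|\nabla\Psi|^2+V|\Psi|^2=\int\tfrac12|(\nabla+\mathcal A)G|^2+V|G|^2,\qquad \mathcal A=U^*\nabla U .
\]
The electronic problem is therefore unitarily equivalent to a problem for two-component bosons with an explicit gauge potential $\mathcal A$. This potential does not depend on the molecule, and the form domain is the whole symmetric $H^1$ space. Positions can be sampled from $|G|^2$ without evaluating $U$.

\paragraph{What cannot be avoided.}
For particles of spin $S$, replace $\CC^2$ by $\CC^{2S+1}$ in the definitions. Three features of our construction are forced.

\begin{theorem}[Necessity]\label{thm:sharp}
Consider $N\ge2$ particles in $\R^3$.
\begin{enumerate}
\item[(a)] For half-integer spin there is a Bose--Fermi mapping that satisfies Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:energy}. For integer spin there is no Bose--Fermi mapping.
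\item[(b)] For spin $\frac12$, no Bose--Fermi mapping conserves the number of up spins at every $\X$. In particular, none is diagonal everywhere.
\item[(c)] If a Bose--Fermi mapping for spin $\frac12$ satisfies $\|\nabla(UG)\|_2\le\Lambda\|\nabla G\|_2$ for all symmetric $G\in H^1$, then $\Lambda\ge cN^{1/3}$.
\end{enumerate}
\end{theorem}

The negative statements follow from standard arguments, namely the Borsuk--Ulam theorem and the kinetic energy of a filled Fermi sea. Details are in Appendix~\ref{app:sharp}.

\paragraph{Comparison with earlier representations.}
The representation of \citet{ye} is exact but redundant. It uses $3N+1$ symmetric functions, and their theorem asserts only that these are continuous. The factor of \citet{carleo} vanishes whenever two particles of equal spin lie on a vertical line. Their symmetric function is obtained by cutting out this set and dividing by the factor, so their result is a density statement without a bound on that function. In \eqref{eq:ansatz}, a spin flip takes the place of each such zero. This makes the factor invertible and gives bounds in both directions. The price is that $G$ has components with different numbers of up spins. Our result does not lower the number of \emph{scalar} terms needed for spinless particles.

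\section{Conclusion}

We have constructed a Bose--Fermi mapping for electrons in $\R^3$ with polynomial circuit size and polynomial distortion of the kinetic energy. It turns every electronic wave function into one symmetric spin-valued function with the same position density. Three questions remain open. The first is the gap between the exponents $7$ and $\frac13$. The second is whether $U$ can have polynomially many nonzero entries per row at every configuration. The third is an explicit version for periodic boundary conditions, where particles on a vertical line have no natural linear order.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:forest}}\label{app:forest}

We first study a flow problem on $N$ labelled vertices. It is the dual of total variation denoising \citep{rof} on a weighted graph. Our choice among its solutions is inspired by the tiling of a zonotope by parallelotopes \citep{shephard}, whose tiles in this case are indexed by forests.

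\textbf{Definition (Optimal Flow).} Fix $x\in\R^N$ and capacities $b_{ij}=b_{ji}\ge0$. A \emph{flow} is a real antisymmetric matrix $w$ with $|w_{ij}|\le b_{ij}$. A pair is \emph{slack} if $|w_{ij}|<b_{ij}$. The \emph{residual} of $w$ is the vector with entries $p_i=x_i-\sum_jw_{ij}$. A flow is \emph{optimal} if it minimizes $\sum_ip_i^2$.

By strict convexity, all optimal flows have the same residual. The derivative of the objective in $w_{ij}$, for $i<j$, is $-2(p_i-p_j)$. Since the objective is convex and the constraints form a box, a flow is optimal if and only if
\begin{equation}\label{eq:opt}
p_i>p_j\quad\Longrightarrow\quad w_{ij}=b_{ij}\qquad\text{for all }i\ne j .
\end{equation}
In particular, $p_i=p_j$ on every slack pair of an optimal flow. Let $W(x,b)$ be the optimal flow for which $(w_{12},w_{13},\dots,w_{1N},w_{23},\dots,w_{N-1,N})$ is lexicographically largest.

\begin{lemma}\label{lem:flow}
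The slack pairs of $W(x,b)$ form a forest. Moreover, $\lip W\le N^2$ with respect to the maximum norms on the entries of $(x,b)$ and of $W$.
\end{lemma}

\begin{proof}
Suppose the slack pairs contain a cycle. We can send a small amount around it in either direction without changing the residual. One direction increases the flow lexicographically, a contradiction.

Next we show that $W$ is continuous. The optimal residual $p$ is the point of least Euclidean norm in the compact convex set of all residuals. This set varies continuously with $(x,b)$ in the Hausdorff distance, so $p$ is continuous. We now use the theorem of \citet{hoffman}: for a fixed matrix $M$, the polyhedron $\{w:Mw\le r\}$ is Lipschitz in $r$ for the Hausdorff distance, over all $r$ for which it is nonempty. The optimal flows form the polytope
\[
\Big\{w:\ |w_{ij}|\le b_{ij},\ \ \sum\nolimits_jw_{ij}=x_i-p_i\Big\},
\]
which therefore varies continuously. Hence $W_{12}$, the largest value of $w_{12}$ on it, is continuous. Add the constraint $w_{12}=W_{12}$ and repeat the argument for each later coordinate.

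It remains to bound the slope. Let $F$ be the slack forest, so that $W_{kl}=\pm b_{kl}$ outside $F$. Put
\[
x_k'=x_k-\sum_{l:\,\{k,l\}\notin F}W_{kl}.
\]
Removing an edge $\{i,j\}\in F$ splits its tree into parts $I\ni i$ and $J\ni j$. The residual has a constant value $\bar p$ on this tree. Summing it over each part gives
\[
|I|\bar p=\sum_{k\in I}x_k'-W_{ij},\qquad |J|\bar p=\sum_{k\in J}x'_k+W_{ij}.
\]
Eliminating $\bar p$, we obtain
\[
W_{ij}=\frac{|J|\sum_{k\in I}x_k'-|I|\sum_{k\in J}x_k'}{|I|+|J|}.
\]
For a fixed forest and fixed signs, this is a linear function of $(x,b)$. The absolute values of its coefficients sum to at most $2N|I||J|/(|I|+|J|)\le N^2/2$. So at each point $W$ agrees with one of finitely many linear maps of norm at most $N^2$. By continuity, the set where it agrees with a given map is closed. The gluing rule finishes the proof.
\end{proof}

We now apply Lemma~\ref{lem:flow} to configurations.

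\textbf{(Restate) Lemma~\ref{lem:forest}.} There are functions $\zeta_{ij}$ on $\cX$ such that: (i) they are antisymmetric in $i,j$ and equivariant; (ii) the pairs with $|\zeta_{ij}|<1$ are aligned and form a forest; (iii) $\lip\zeta_{ij}\le CN^4/\delta$; (iv) they are computable in $\cO(N^5)$ operations, and in $\cO(N^2)$ if no pair is aligned.

\begin{proof}
Given $\X\in\cX$, let $x$ be the vector of first coordinates, and take the capacities
\[
b_{ij}=\big[\,2\eps-|y_i-y_j|\,\big]_0^{\eps}.
\]
Relabel the particles in order of nondecreasing height, compute $W$, and restore the original labels. Call the resulting flow $w(\X)$, and define
\begin{equation}\label{eq:zeta}
\zeta_{ij}=\frac{w_{ij}+\ii\,[\,y_i-y_j\,]_{-\eps}^{\eps}}{\eps}.
\end{equation}
Since $b_{ij}\le\eps$, the optimal residual satisfies
\begin{equation}\label{eq:near}
|p_i-x_i|\le N\eps .
\end{equation}

\textbf{a. Ties in height do not matter, and (i) holds.}
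Call a pair \emph{free} if $p_i=p_j$ and $b_{ij}>0$. Call the components of the graph of free pairs \emph{columns}. These notions do not depend on the labelling.

Let $i\ne j$ lie in one column. Then $|x_i-x_j|\le2N\eps$ by \eqref{eq:near}. Also $|y_i-y_j|\le2N\eps$, because each free pair differs by less than $2\eps$ in $y$. Both bounds are at most $\delta/4$, so $h_i\ne h_j$. Each column is therefore strictly ordered by height.

By \eqref{eq:opt}, all optimal flows agree on the pairs that are not free. Each remaining constraint, whether a capacity or an equation $\sum_jw_{ij}=x_i-p_i$, involves free pairs of a single column. So the set of optimal flows is a product over the columns. The lexicographic maximum of a product is found in each factor separately, using the induced order of the coordinates. For a column, this order and the orientation of each pair depend only on the order of its own particles. Hence $w(\X)$ does not depend on how ties in height are broken. It follows that $w$ is equivariant, which gives (i).

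\textbf{b. Property (ii).}
Suppose $|\zeta_{ij}|<1$. Then $|y_i-y_j|<\eps$, so $b_{ij}=\eps$. Also $|w_{ij}|<\eps$, so the pair is slack. By Lemma~\ref{lem:flow}, such pairs form a forest. They satisfy $p_i=p_j$, so they are aligned by \eqref{eq:near}.

\textbf{c. Property (iii).}
We have $\lip\delta\le2$, so $\lip\eps\le\frac18$ and $\lip b_{ij}\le3$. The sets on which a given ordering of the heights is nondecreasing are closed and cover $\cX$. On each of them, $w$ is a fixed relabelling of $W$. Lemma~\ref{lem:flow} and the gluing rule give $\lip w_{ij}\le3N^2$. The numerator in \eqref{eq:zeta} has modulus at most $\sqrt2\,\eps$. The quotient rule then gives $\lip\zeta_{ij}\le CN^2/\eps$, which is (iii).

\textbf{d. Property (iv).}
If a pair is not aligned, then $b_{ij}=0$ or $|x_i-x_j|>2N\eps$. In both cases, \eqref{eq:opt} and \eqref{eq:near} give $w_{ij}=b_{ij}\sgn(x_i-x_j)$. So $\cO(N^2)$ operations suffice when no pair is aligned.

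In general we use maximum flow computations, each of which takes $\cO(N^3)$ operations \citep{karzanov}. We first find some optimal flow by the decomposition method of \citet{fujishige}, which we recall. Let $\bar x$ be the mean of $x$. One maximum flow computation finds a set $A$ maximizing
\[
\phi(A)=\sum_{i\in A}(x_i-\bar x)-\sum_{i\in A,\,j\notin A}b_{ij}.
\]
If the maximum is zero, then by the max-flow min-cut theorem the same computation gives a flow with constant residual $\bar x$. This flow is optimal. Otherwise $A$ is nonempty and proper. We set $w_{ij}=b_{ij}$ for $i\in A$ and $j\notin A$, replace $x$ by the residual of this partial flow, and solve recursively on $A$ and on its complement.

To verify the combined flow, let $p$ be its residual. If a set $A'$ has $w_{ij}=b_{ij}$ for all $i\in A'$ and $j\notin A'$, then $\phi(A')=\sum_{i\in A'}(p_i-\bar x)$. By \eqref{eq:opt} for the two subproblems, this applies to the three sets
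\[
A,\qquad\{i\in A:p_i\ge\bar x\},\qquad A\cup\{i:p_i>\bar x\}.
\]
Since $A$ maximizes $\phi$, we get $p\ge\bar x$ on $A$ and $p\le\bar x$ outside $A$. So \eqref{eq:opt} also holds across the cut. The recursion uses fewer than $2N$ maximum flow computations.

Finally, process the pairs in lexicographic order. For the pair $(i,j)$, raise $w_{ij}$ as far as possible while keeping the residual and all earlier pairs fixed. The increase is the smaller of $b_{ij}-w_{ij}$ and the largest additional flow from $j$ to $i$ through the later pairs. This takes one maximum flow computation per pair, so the total cost is $\cO(N^5)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

\textbf{(Restate) Theorem~\ref{thm:energy}.} Multiplication by $U$ is a bijection from symmetric to AS functions on $\cX$ that preserves the pointwise norm. The map and its inverse (a) preserve continuity, and enlarge the Lipschitz constant of a function vanishing on $\Omega$ by a factor of at most $CN^6$; and (b) preserve $H^1$, and enlarge $\|\nabla\cdot\|_2$ by a factor of at most $CN^7$.

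\begin{proof}
The only candidate is $G=U^*\Psi$. It is symmetric by \eqref{eq:as}, and $|G|=|\Psi|$. The rest of the proof uses only that $U^*$ is unitary with $\lip U^*\le CN^6/\delta$. It therefore applies equally to $U$.

\textbf{a.} The continuity statements follow from the continuity of $U$ on $\cX$ and from $|G|=|\Psi|$. Suppose $\Psi$ is $L$-Lipschitz and vanishes on $\Omega$. Moving the two closest particles to their midpoint shows that $|\Psi|\le L\delta/2$. On $\cX$ we get
\[
\lip G\le L+\frac{CN^6}{\delta}\,|\Psi|\le CN^6L .
\]
At $\X\in\Omega$ we have $|G(\X')|=|\Psi(\X')|\le L\|\X'-\X\|$. So the bound on $\lip G$ holds on all of $\R^{N\times3}$.

\textbf{b.} By Rademacher's theorem, $U^*$ is differentiable almost everywhere. Fix a point of differentiability and a vector $v\in\cS$. Every sign vector $\eta\in\{\pm1\}^{3N}$ has $\|\eta\|=\sqrt3$, so $|\sum_a\eta_a(\partial_aU^*)v|\le CN^6|v|/\delta$. Averaging the square over all $\eta$ gives
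\begin{equation}\label{eq:grad}
\sum_{a=1}^{3N}|(\partial_aU^*)v|^2\le\frac{CN^{12}}{\delta^2}\,|v|^2 .
\end{equation}
Let $\Phi\in C_c^\infty(\cX;\cS)$, with no symmetry assumed. Hardy's inequality in the variable $X_i\in\R^3$ states that $\int|\Phi|^2/|X_i-X_j|^2\le4\int|\nabla_{X_i}\Phi|^2$. Since $\delta^{-2}\le\sum_{i<j}|X_i-X_j|^{-2}$,
\[
\int\frac{|\Phi|^2}{\delta^2}\le4N\,\|\nabla\Phi\|_2^2 .
\]
The function $U^*\Phi$ is Lipschitz with compact support. The product rule and \eqref{eq:grad} give
\[
\|\nabla(U^*\Phi)\|_2\le\big(1+CN^{13/2}\big)\|\nabla\Phi\|_2 .
\]
The set $\Omega$ is a finite union of linear subspaces of codimension three, so $C_c^\infty(\cX;\cS)$ is dense in $H^1$. Multiplication by $U^*$ is an isometry of $L^2$. The estimate therefore extends to every $\Phi\in H^1$, and in particular to $\Psi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

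\textbf{(Restate) Theorem~\ref{thm:sharp}.} For $N\ge2$ particles in $\R^3$: (a) a Bose--Fermi mapping with the stated bounds exists for half-integer spin, and none exists for integer spin; (b) for spin $\frac12$, none conserves the number of up spins everywhere; (c) for spin $\frac12$, the constant $\Lambda$ is at least $cN^{1/3}$.

\begin{proof}
Fix distinct points $X_3,\dots,X_N$ outside the closed unit ball. For a unit vector $n$, let $\X(n)=(n,-n,X_3,\dots,X_N)$. Replacing $n$ by $-n$ exchanges the first two particles. By the Borsuk--Ulam theorem, every continuous odd function from the unit sphere to $\CC$ has a zero.

\textbf{a.} Let $q=2S+1$. If $q$ is even, write $\CC^q=\CC^2\otimes\CC^{q/2}$. Let the matrix of Theorem~\ref{thm:main} act on the factors $\CC^2$, and the identity on the others. This preserves \eqref{eq:as} and the derivative bound, so the proof of Theorem~\ref{thm:energy} applies unchanged. If $q$ is odd, then $q^N$ is odd, and \eqref{eq:as} makes $n\mapsto\det U(\X(n))$ an odd function. It has a zero, which contradicts unitarity.

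\textbf{b.} Let $v$ be the unit vector with all spins up. It is fixed by every $P_\pi$, so $n\mapsto\langle v,U(\X(n))v\rangle$ is odd and has a zero. If $U$ conserved the number of up spins, this function would have modulus one.

\textbf{c.} Fix $\varphi\in C_c^\infty((0,1)^3)$ with $\|\varphi\|_2=1$, and let $G(\X)=\prod_i\varphi(X_i)\,v$. Then $\|\nabla G\|_2^2\le CN$. The function $UG$ is AS, normalized, and compactly supported in $(0,1)^{3N}$. Expand it in Slater determinants of Dirichlet eigenfunctions of the unit cube. This shows that $\|\nabla(UG)\|_2^2$ is at least the sum of the $N$ smallest eigenvalues $\pi^2|k|^2$, $k\in\{1,2,\dots\}^3$, where each $k$ is counted twice for spin. At most $2R^3$ of these states have $|k|\le R$, so the sum is at least $cN^{5/3}$. Hence $\Lambda^2\ge cN^{2/3}$.
\end{proof}

\end{document}
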